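# Learning Node Selecting Tree Transducers from Template-Generated Pages: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regular node queries can be learned efficiently if the user is willing to annotate arbitrary trees. A Web site, however, produces only instances of its template, and a template may display the same datum in several places. We determine for which templates these genuine pages suffice. We define the *width* of a template and prove, assuming local pseudorandom generators, that deterministic node selecting tree transducers (NSTTs) are learnable in polynomial time on a class of templates if and only if the class has bounded width. The lower bound holds for every class of unbounded width and every representation of hypotheses. On words, the theorem determines all reading orders for which oblivious branching programs are learnable.

**Keywords:** Web information extraction, tree automata, query learning, width parameters, local pseudorandom generators.

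## 1 Introduction

Many Web pages are produced by filling a template with values from a database [6]. A value is often used more than once. A name may appear in a heading and in an index, and a table may be listed once by product and once by vendor. A wrapper for such a site is a query that selects the informative nodes of each page.

Carme, Lemay and Niehren [10] represent wrappers by node selecting tree transducers (NSTTs) and infer them from completely annotated examples. Their guarantee applies once the sample contains a characteristic set, and they observe that real samples rarely do. Random examples cannot replace characteristic ones, for cryptographic reasons that already apply to words [20]. The usual remedy is to let the learner choose the trees to be annotated [1]. But query learners splice documents together, and the resulting trees need not be pages that the site could produce or that the user could interpret.

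This paper asks when NSTTs can be learned if only genuine pages may be submitted for annotation. We answer the question for every class of templates, where a template is a term with possibly repeated variables.

The answer depends on one parameter, the *width* of the template. Separating a template of size N into two parts costs 1 for each edge that is cut and about 1/log N for each bit displayed on both sides. The width is the least cost bound under which the template can be taken apart recursively. Assuming local pseudorandom generators, we obtain three cases.

- If the templates have polynomially many pages, annotated examples suffice.
- Otherwise, if their width is bounded, examples do not suffice, but annotation queries on genuine pages do.
- If their width is unbounded, however slowly it grows, even these queries do not suffice. This holds already for deterministic NSTTs with total languages.

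The third case is the main result. Its proof must find a hard problem inside an arbitrary wide template, which the reduction cannot choose. We show that such a template contains many highly connected regions, and that these can be joined by long chains of repeated bits. An automaton whose size is a fixed polynomial can then evaluate a pseudorandom function whose domain has an arbitrarily large polynomial size.

**Related Work.** Interactive learning of NSTTs was developed in [9]. Our upper bound applies the known algorithm for multiplicity automata [7, 18, 21] to a rearrangement of the page. On words it includes the learnability of ordered binary decision diagrams with a given order [14]. Graph parameters also give upper bounds for the tomography of tensor network states [11].

Angluin and Kharitonov [3] prove that membership queries do not help for particular representations, among them nondeterministic and two-way automata. We borrow their idea of making the target check that its input is well formed. Their results do not say which patterns of repetition cause hardness, and we know of no earlier classification, even for words. Our statement is modeled on the theorems of Grohe [17] and Marx [22] for constraint satisfaction, but the boundary here is not treewidth.

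Daniely and Vardi [13] derive hardness of learning from random examples from local generators. Our pseudorandom function follows the tree construction of [16]; see [5] for other constructions from local generators. Section 3 adapts separator arguments from [24], the grouping of terminals from [12], and the random splitting of a network from [23].

## 2 Node Queries and Templates

We fix a finite signature Σ of binary symbols and constants. It contains a binary symbol f and the constants 0 and 1. The nodes of a tree t form a set nodes(t) ⊆ {1,2}\*, called its *shape*. The root is ε, and |t| is the number of nodes. An *annotation* of t is a map β from nodes(t) to Bool, and t×β is the corresponding tree over Σ×Bool. We identify true with 1 and false with 0.

Tree automata work bottom-up, and |A| is the size of an automaton A. It is *deterministic* if no two rules share a left-hand side, and *unambiguous* if every tree has at most one successful run. Deterministic automata are unambiguous.

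**Definition 1 ([10]).** An *NSTT* is a tree automaton A over Σ×Bool that accepts at most one annotation of each tree. It is *total* if it accepts exactly one. We write q_A(t) for the accepted annotation of t, or for the annotation that is false everywhere if there is none.

Templates have two kinds of variables. A *bit variable* stands for one of the constants 0 and 1. A *tree variable* stands for an arbitrary tree.

**Definition 2.** A *template* is a tree T over Σ, with at least three nodes, whose leaves may also carry variables. A variable may occur several times. A *page* of T is a tree Tσ, where the substitution σ maps bit variables to {0,1} and tree variables to trees over Σ.

Throughout, N = |T| and L = ⌈log₂ N⌉.

## 3 The Width of a Template

The occurrences of a tree variable together form a *block*. Every other node is a block by itself. A *cut* is a union of blocks.

A *link* is either an edge of T, with weight 1, or the set of occurrences of a bit variable, with weight 1/L. A link *crosses* a cut U if it has nodes both inside and outside U. Let e(U) be the number of crossing edges and s(U) the number of crossing bit variables. The total weight of the crossing links is

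$$\mathrm{cost}(U)=e(U)+s(U)/L .$$

The weights reflect that an automaton of polynomial size can pass O(L) bits along an edge, whereas a repeated bit variable passes one.

**Definition 3.** A *decomposition* of T is a binary tree whose leaves are the blocks of T, each taken once. We identify a vertex of the decomposition with the union of the blocks below it. The *width* of T is the minimum, over all decompositions, of the largest cost of a vertex.

We first describe the obstructions to small width. A *region* is a nonempty set P of nodes that is connected in T. Its highest node is top(P). A cut *separates* two regions if it contains one and is disjoint from the other. For integers K ≥ 2 and W ≥ 1, a *(K,W)-system* consists of K disjoint regions such that every cut separating two of them has cost at least W.

**Proposition 1.** *If T has no (K,W)-system, its width is less than 2K(2W+3). If it has one, its width is at least min(K/3, W).*

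*Proof.* Suppose there is no system, and put M = K(2W+3). We claim that every cut S of cost at least M splits into two nonempty cuts of smaller cost.

Charge the weight of each link crossing S to one of its nodes in S. This defines a measure μ, supported in S, of total mass cost(S). Each node has mass at most 3.

Repeatedly choose a lowest node whose remaining subtree has mass at least W, and remove that subtree. Each removed set is a region of mass less than 2W+3. We can therefore remove K disjoint regions, each of mass at least W. They do not form a system, so two of them are separated by a cut U of cost less than W. In particular, both U and its complement have mass at least W.

A link crossing S∩U either crosses U, or lies inside U and crosses S. In the second case it was charged to a node of U. Hence

$$\mathrm{cost}(S\cap U)\le \mathrm{cost}(U)+\mu(U)<W+\mu(U)\le \mathrm{cost}(S).$$

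The same argument applies to S∖U. Both cuts have positive mass, so they are nonempty. This proves the claim.

A block cannot be split, so every block has cost less than M. Now let S be a cut of cost less than 2M with at least two blocks. If its cost is at least M, split it by the claim. Otherwise split off any block S₀, and note that cost(S∖S₀) ≤ cost(S)+cost(S₀) < 2M. Starting from the set of all nodes, which has cost 0, we obtain a decomposition with all costs below 2M.

For the second statement, choose one node in each region of the system. Descend from the root of a decomposition, always to a child containing at least half of the current chosen nodes. Stop when at most 2K/3 of them remain, or when a block is reached.

If we end in a block with more than 2K/3 chosen nodes, it belongs to a tree variable. Its cost is its number of nodes, which exceeds 2K/3. Otherwise we end in a cut U with at least K/3 chosen nodes on each side. Every region meeting both sides contains a crossing edge. So either e(U) ≥ K/3, or U separates two regions and has cost at least W. ∎

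We next connect the regions of a system. Let T have no tree variables. A *wire* from a region P to a region P′ is a sequence

$$\pi_0,\ x_1,\ \pi_1,\ \dots,\ x_r,\ \pi_r \qquad (r\ge 1)$$

of paths of T, possibly of length zero, and bit variables. It must satisfy the following conditions:

- x_j occurs at the last node of π_{j−1} and at the first node of π_j;
- π₀ starts in P and stays in the subtree rooted at top(P);
- π_r ends in P′ and stays in the subtree rooted at top(P′).

A variable holds only one bit, so different wires must use different variables. They may share edges of T, as long as the sharing is bounded independently of the number of regions.

**Proposition 2.** *Let H be a graph with vertices 1,…,K and g edges, where 1 ≤ g ≤ L. Let T have no tree variables, and let P₁,…,P_K be a (K, 35g²)-system. Then one can choose L wires from P_i to P_j for every edge {i,j} of H so that, in total, every variable is used at most once and every edge of T at most 2L times.*

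*Proof.* Color the variables independently and uniformly with the g edges of H. Put κ = ⌈L/g⌉. For a color c = {i,j}, let s_c(U) count the variables of color c that cross U. We show that some coloring satisfies

$$\kappa\, e(U)+s_c(U)\ \ge\ 3L \tag{1}$$

for every color c = {i,j} and every cut U that contains P_i and is disjoint from P_j.

If e(U) ≥ 3g, then (1) holds for all colorings. Otherwise s(U) ≥ (35g²−3g)L ≥ 32g²L. Then s_c(U) is binomial with mean at least 32gL. By the Chernoff bound, it is less than half its mean with probability at most exp(−4gL) ≤ N^{−4g}.

A cut containing P_i is determined by its crossing edges, because T is a tree. So each color has at most N^{3g} relevant cuts with e(U) < 3g. The probability that (1) fails anywhere is at most gN^{−g} < 1. Fix a coloring that satisfies (1).

For each color c = {i,j}, form a flow network as follows. The edges of T have capacity κ. Each variable of color c is an additional vertex of capacity 1, adjacent to its occurrences.

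Suppose that removing some edges of T and some variables disconnects P_i from P_j. Applying (1) to the set of nodes still reachable from P_i shows that the removed capacity is at least 3L. By the integral max-flow min-cut theorem, there are 3L simple paths from P_i to P_j that respect the capacities.

Discard the paths that use the edge above top(P_i) or the edge above top(P_j), where these edges exist. At most 2κ ≤ 2L paths are discarded. Every path within T between two disjoint regions uses one of these two edges. Thus each remaining path visits a variable, and it is a wire. Keep L of them.

Different colors use different variables. Each edge of T is used at most gκ ≤ L+g ≤ 2L times. ∎

## 4 Node Selecting Tree Transducers on Templates

It is convenient to work first with automata that know their position in the template.

**Definition 4.** A *program* on T with range R ≥ 2 has a set of R states, including 0 and 1, and a map δ_v for each node v. It runs on trees with the shape of T. The state at a leaf v is δ_v(1) if the leaf carries the constant 1, and δ_v(0) otherwise. The state at an inner node v is δ_v applied to the states of its children. The state at the root lies in {0,1} and is the *output*.

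A deterministic NSTT does not know its position, but it can read the position from the annotation.

**Proposition 3.** *Let N ≥ 11. There is an annotation β_T with the following property. For every program on T with range R, there is a total deterministic NSTT A of size (NR)^{O(1)} such that:*

- *if t has the shape of T, then q_A(t) is the output of the program at the root and agrees with β_T elsewhere;*
- *on all other trees, q_A(t) is false everywhere.*

*The exponent depends only on Σ.*

*Proof.* Call a node *large* if its subtree has more than L nodes. The subtrees at lowest large nodes are disjoint and have at most 2L+1 nodes each. As N > 2L+1, the root is not a lowest large node.

Number the nodes of T with L-bit numbers. For each lowest large node v, let β_T spell the number of v on the first L nodes of its subtree, in preorder. Let β_T be false elsewhere. An annotated tree *fits* a node v if it has the shape of the subtree at v and carries the annotation β_T of that subtree. It fits at most one lowest large node.

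We build an automaton with three kinds of states: annotated trees with at most L nodes, pairs (v,r) of a large node and a state of the program, and a sink. There are N^{O(1)}+NR+1 states. An annotated leaf is mapped to itself. At an inner node with annotation b, whose children have states p₁ and p₂, the rules are as follows.

1. Suppose p₁ and p₂ are both annotated trees. Join them under the current label. If the result has at most L nodes, it is the new state. If it fits a lowest large node v, the new state is (v,r), where r is the state that the program computes at v from this tree.
2. Suppose at least one p_i is a pair. Look for a node v such that each p_i is either a pair (vi,r_i) or an annotated tree fitting vi. In the latter case let r_i be the state that the program computes at vi. There is at most one such v. Put r = δ_v(r₁,r₂). The new state is (v,r) if v ≠ ε and b = 0, or if v = ε and b = r.
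3. In all remaining cases the new state is the sink.

By induction, a tree reaches (v,r) with v ≠ ε exactly when it fits v and the program computes r at v. We take the pairs (ε,r) as final states. The automaton then accepts exactly the trees with the shape of T that carry the required annotation.

Finally, take the product with a deterministic automaton that records two facts. The first is whether all annotations read so far are false. The second is the shape read so far, if it is the shape of a subtree of T. This automaton needs at most 2(N+1) states. Accept in addition when all annotations are false and the shape is not that of T. ∎

Programs on wide templates can simulate computations that are far from tree-like. Put n = 2^L, and identify the set [n] with {0,1}^L.

**Definition 5.** Let H be a graph. An *assignment* gives each edge of H a value in [n]. A *network* on H equips each vertex with a *constraint* on the values of its incident edges, and with a *message*, a bit string of fixed length determined by these values. It also has a Boolean output function of all messages. The *value* of the network on an assignment is this output if all constraints hold, and 0 otherwise.

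**Proposition 4.** *Let T and H be as in Proposition 2, and let H have maximum degree at most Δ. There is a partial map* dec *from the pages of T onto the assignments of H with the following property. For every network on H whose messages have fewer than L bits in total, some program with range n^{Δ+3} outputs on each page t the value of the network on* dec(t)*, or 0 if* dec(t) *is undefined.*

*The map* dec *does not depend on the network. Given the wires of Proposition 2, both* dec *and a right inverse are computable in polynomial time.*

*Proof.* Let dec(t) be defined when, on each wire, all variables have the same value. The L wires of an edge of H then spell the value of that edge. Since wires share no variables, every assignment is obtained by setting the variables of each wire as required and all other variables to 0.

The program reads bits at leaves and carries them upward. For each wire and each inner path π_j with 0 < j < r, it carries the bits at the two ends of π_j to the highest node of π_j and compares them there.

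For the path π₀ of a wire starting in P_i, it carries the bit x₁ from the end of π₀ to top(P_i). This route goes upward, since π₀ stays below top(P_i). It uses only edges of π₀ and of P_i, since their union is connected. The last path of each wire is treated in the same way.

At top(P_i), the program now has L bits for every edge of H at i. It tests the constraint of i and computes its message. All messages are passed to the root, together with one bit recording whether any test failed. The root computes the output.

An edge of T carries at most 2L bits on account of the wires that use it. It lies inside at most one region, which accounts for at most ΔL further bits. The messages and the failure bit take at most L bits. Hence (Δ+3)L bits suffice. ∎

The exponent Δ+3 does not depend on the number of vertices of H. This is what allows us to treat arbitrarily slow growth of the width.

## 5 Inducing NSTT-Queries from Pages

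### 5.1 Learning Models

The learner knows T. The target is an unknown NSTT A. An *annotation query* submits a page t of T and returns q_A(t).

For the upper bound we use exact learning. An *exact learner* asks annotation queries and equivalence queries. An equivalence query proposes a hypothesis that can be evaluated in polynomial time. It returns a page on which the hypothesis differs from q_A, unless there is none. Time is measured in N, |A|, and the size m of the largest counterexample.

For the lower bound we use a weaker requirement. A *predictor* receives T and a number m. This number bounds |A| and the sizes of the pages in the support of an unknown distribution D. The predictor may draw completely annotated pages from D and ask annotation queries. It then receives a fresh page t from D and must produce q_A(t) without further queries. For all such A and D, it must succeed with probability at least 2/3.

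A polynomial-time exact learner yields a polynomial-time predictor, by testing each hypothesis on random examples [2].

### 5.2 Templates of Bounded Width

Let F be a {0,1}-valued function on the trees over a finite signature Γ of constants and binary symbols. A *context* is a tree with one hole. The *rank* of F is the rank over GF(2) of the matrix with entries F(c[t]), whose rows are trees t and whose columns are contexts c.

The following lemma is the standard algorithm for multiplicity automata [7, 18, 21]. We include the proof because we need the queried trees to have polynomial size.

**Lemma 1.** *There is an algorithm that queries values of F and maintains a hypothesis that can be evaluated in polynomial time. If F has rank ρ, it receives at most ρ counterexamples. Its total time is polynomial in ρ, |Γ|, and the size m of the largest counterexample.*

*Proof.* Keep trees t₁,…,t_j and contexts c₁,…,c_j such that the matrix (F(c_b[t_a])) is invertible. Initially j = 0. For each tree t there is a unique vector α(t) such that

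$$F(c[t])=\sum_a \alpha(t)_a\,F(c[t_a]) \tag{2}$$

holds for all c ∈ {c₁,…,c_j}. Call a pair (t,c) that violates (2) a *defect*. Appending a defect to the two lists keeps the matrix invertible, so this happens at most ρ times.

The hypothesis computes vectors α̂ bottom-up. It sets α̂ = α on constants, and for each binary symbol γ it sets

$$\hat\alpha(\gamma(t,t'))=\sum_{a,b}\hat\alpha(t)_a\,\hat\alpha(t')_b\;\alpha(\gamma(t_a,t_b)).$$

Its output on t is ∑_a α̂(t)_a F(t_a).

Consider a counterexample. If α̂ and α agree on it, then it forms a defect with the empty context. Otherwise choose a minimal subtree γ(t,t′) on which they differ. Some stored context c then satisfies

$$F(c[\gamma(t,t')])\ne\sum_{a,b}\alpha(t)_a\,\alpha(t')_b\,F(c[\gamma(t_a,t_b)]).$$

So either (t, c[γ(·,t′)]) or one of the pairs (t′, c[γ(t_a,·)]) is a defect, since otherwise two applications of (2) would give equality.

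All stored trees are subtrees of counterexamples. Each new nonempty context exceeds an earlier one by at most m+1 nodes. Hence all queries have polynomial size. ∎

**Theorem 1.** *Unambiguous NSTTs are exactly learnable on templates of width at most k in time (N|A|)^{O(k)} m^{O(1)}.*

*Proof.* We may take k to be an integer. There are at most 2N^k cuts of cost at most k, since a cut is determined up to complement by its crossing edges. Dynamic programming over these cuts finds a decomposition of width at most k in time N^{O(k)}. If k is unknown, we try k = 1, 2, … in turn.

We encode a page Tσ by a tree that follows the decomposition. Each inner vertex U gets its own binary symbol. The block of a tree variable x is replaced by σ(x). Every other block gets its own constant. At the first occurrence of a bit variable x, this constant also records σ(x).

For each node u of T we define a function F_u. If u is not an occurrence of a tree variable, F_u maps the code of Tσ to the annotation of u in q_A(Tσ). If u is an occurrence of a tree variable x, we additionally mark one node w of σ(x) in the code, and F_u returns the annotation of uw. On all other trees F_u is 0. One annotation query suffices to evaluate F_u.

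It remains to bound the rank of F_u. Let Q be the set of states of A. As A is an unambiguous NSTT, F_u counts the pairs of an annotation and a successful run in which the designated node is annotated true. Therefore

$$F_u=\sum_{p:\ \mathrm{nodes}(T)\to Q}\ \ \prod_{v\in\mathrm{nodes}(T)}\varphi_v . \tag{3}$$

For an inner node v, the factor φ_v counts the rules that read the label of v, with either annotation, and lead from p(v1), p(v2) to p(v). For a leaf v, it counts the pairs of an annotation and a run on the subtree of the page at v that end in p(v). The factor φ_u counts only choices in which the designated node is true, and φ_ε vanishes unless p(ε) is final.

A nonzero row of the matrix of F_u belongs to a subtree of a code. There are two kinds.

First, the subtree may encode the blocks below a vertex U of the decomposition. In (3), fix the states at the lower ends of the edges crossing U, and the values of the bit variables crossing U. The remaining sum is a product of a factor for U and a factor for its complement. Each fixed bit is checked on the side where the code records it. So these rows have rank at most

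$$|Q|^{e(U)}\,2^{s(U)}\le(2N|Q|)^k .$$

There are fewer than 2N vertices U.

Second, the subtree may be a tree t inside some σ(x), with no mark or with one mark. The block of x has cost at most k, so the page contains at most k copies of this occurrence of t. For each state, count the pairs of an annotation and a run on t ending in that state, both with and without the requirement that the marked node be true. For a fixed context and a fixed number of marks, F_u is a polynomial of degree at most k in these 2|Q| counts. So these rows have rank at most 2(2|Q|+1)^k.

Thus every F_u has rank (N|A|)^{O(k)}. We run the algorithm of Lemma 1 for all N functions. Together their hypotheses annotate every page. A wrongly annotated page yields a counterexample for at least one of them, which we locate with one annotation query. ∎

### 5.3 Templates of Unbounded Width

Some assumption is needed for a lower bound. If P = NP, one can find a small deterministic NSTT consistent with a sample, and this gives a predictor.

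**Assumption (local generators).** There are a constant d ≥ 2 and functions G_n : {0,1}^n → {0,1}^{n²} such that every output bit depends on at most d input bits, and no family of polynomial-size circuits distinguishes the output on a uniform seed from a uniform string with non-negligible advantage.

This is the usual assumption of a pseudorandom generator in NC⁰ with polynomial stretch [4, 19]. Any stretch n^{1+η} with η > 0 gives stretch n² by composition. The standard candidates derive from Goldreich's function [15].

Index the output bits of G_n by pairs (a,y) ∈ [n]². For a seed ξ, define

$$\Phi_0(a)=\xi_a,\qquad \Phi_h(a,y_1,\dots,y_h)=G_n\big(\Phi_{h-1}(\cdot,y_2,\dots,y_h)\big)_{(a,y_1)} .$$

**Lemma 2.** *Fix h ≥ 1.*

1. *For a uniform seed, the table of Φ_h, which has n^{h+1} bits, is pseudorandom.*
2. *There is a graph H, independent of n, with O(d^h) vertices and edges and maximum degree at most d+3. For each seed there is a network on H with the following properties. Its constraints do not depend on the seed. Their solutions correspond bijectively to the points z ∈ [n]^{h+1}, and the value on the solution for z is Φ_h(z). The total length of the messages depends only on d and h.*

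*Proof.* The table of Φ_j is obtained by applying G_n separately to the n^{j−1} slices of the table of Φ_{j−1}. By a hybrid argument over the slices, this operation maps a uniform table to a pseudorandom one. It is computable by circuits of polynomial size. A second hybrid argument over the h levels proves the first statement.

For the second, write the output bit (a,y) of G_n as a predicate Π_{a,y} of the seed bits at positions ι₁(a,y),…,ι_d(a,y). To obtain H, take the complete d-ary tree of depth h. Join the vertices of each depth 1,…,h−1 by a horizontal path, and attach two pendant edges to the root.

The *address* of a tree vertex is the value of the edge to its parent. For the root, it is the value of the first pendant edge. An inner vertex other than the root requires its horizontal edges to have a common value, its *key*. The key of the root is the value of the second pendant edge. Every inner vertex with address a and key y also requires its i-th child to have address ι_i(a,y). There are no other constraints.

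A solution is determined by the address a of the root and the keys y₁,…,y_h of depths 0,…,h−1. These can be chosen freely.

A leaf with address a sends the message ξ_a. An inner vertex with address a and key y sends the truth table of Π_{a,y}. The two pendant vertices send nothing. The output function evaluates the resulting formula. By induction from the leaves, a vertex of depth j and address a evaluates to Φ_{h−j}(a,y_{j+1},…,y_h). ∎

**Theorem 2.** *Assume local generators. For every integer c ≥ 1 there is a number k = 2^{O(c)} with the following property. No predictor running in time (N+m)^c succeeds on a family of arbitrarily large templates of width at least k, even if the target is a total deterministic NSTT.*

*Proof.* By Proposition 3, there is an integer c₀ ≥ 1, depending only on d and Σ, such that programs with range at most n^{2d+7} on templates with between 11 and n nodes become NSTTs of size at most n^{c₀}.

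Put h = c(c₀+1). Let H be the graph of Lemma 2, with K vertices and g edges. Put W = 70g² and k = 2K(2W+3). Then k = 2^{O(c)}. Let T be a template of width at least k on which the predictor succeeds, with N sufficiently large in terms of h. By Proposition 1, T has a (K,W)-system P₁,…,P_K.

*Removing tree variables.* For each tree variable x, choose a tree whose inner nodes carry f and whose leaves carry WL fresh bit variables. Substitute it for all occurrences of x. The result T′ has no tree variables, and its pages are pages of T. Its size N′ is at most 2WLN, so L′ = ⌈log₂ N′⌉ ≤ 2L. Let P′_i consist of P_i and the trees substituted at its leaves.

We claim that these regions form a (K,W/2)-system of T′. Suppose a cut U′ separates two of them and has cost less than W/2 in T′. Then e(U′)+s(U′)/L < W. In particular, fewer than WL variables cross U′. So each tree variable x has a fresh variable that does not cross U′.

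Define a cut U of T by placing all occurrences of x on the side of this fresh variable. All other nodes stay on their side. If an occurrence changes side, the tree substituted there contains an edge crossing U′. This edge pays for the edge above the occurrence. Hence e(U) ≤ e(U′) and s(U) ≤ s(U′). No node of the two separated regions changes side. Thus U separates two of the P_i at a cost below W, a contradiction.

*The target.* Put n = 2^{L′}. As N is large and W/2 = 35g², Proposition 4 applies to T′ and the network of Lemma 2. Proposition 3 then gives, for each seed, a total deterministic NSTT A of size at most n^{c₀}.

For z ∈ [n]^{h+1}, let t_z be the page that the right inverse of dec assigns to the solution for z. Let D be the distribution of t_z for uniform z. It does not depend on the seed.

The annotation q_A(t) of any page t of T can be computed from at most one entry of Φ_h, without the seed:

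- If t does not have the shape of T′, the annotation is false everywhere.
- Otherwise, within the substituted trees, replace every binary symbol by f and every constant other than 1 by 0. This gives a page t′ of T′ on which the program runs as it does on t. Below the root the annotation is β_{T′}. At the root it is Φ_h(z) if dec(t′) is the solution for z, and 0 if dec(t′) is undefined or violates a constraint.

*The distinguisher.* Given a table Ψ : [n]^{h+1} → {0,1}, run the predictor on T with m = n^{c₀}, for at most (N+m)^c ≤ n^h steps. Answer its requests for examples and its annotation queries as above, with Ψ in place of Φ_h. Give it the page t_z for a fresh uniform z. Accept if it annotates the root with Ψ(z).

If Ψ = Φ_h, the simulation is exact, and we accept with probability at least 2/3. If Ψ is uniform, at most n^h of its n^{h+1} entries have been used before z is drawn. We then accept with probability at most 1/2+1/n.

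With T, the wires and G_n built in, this test is a randomized circuit of size polynomial in n, because h is fixed. Its coins can be fixed without reducing its advantage. It has constant advantage for infinitely many n, contradicting Lemma 2. ∎

### 5.4 The Classification

**Theorem 3.** *Assume local generators, and let 𝒯 be any class of templates. The following are equivalent.*

1. *𝒯 has bounded width.*
2. *Unambiguous NSTTs are exactly learnable on 𝒯 in polynomial time.*
3. *Total deterministic NSTTs are predictable on 𝒯 in polynomial time with annotation queries.*

*Moreover, total deterministic NSTTs are predictable on 𝒯 in polynomial time from completely annotated examples alone if and only if the templates of 𝒯 have no tree variables and O(log N) bit variables.*

*Proof.* Theorem 1 shows that 1 implies 2, and Section 5.1 that 2 implies 3. A template has width at most 2N. So a class of unbounded width contains, for every k, arbitrarily large templates of width at least k. Theorem 2 then shows that 3 implies 1.

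Consider the last statement. If its condition holds, the number p of pages is polynomial in N. After 3p examples, a fresh page has already been seen with probability at least 2/3. Memorizing the examples therefore suffices.

Suppose the condition fails, and consider a predictor without queries that runs in time (N+m)^c. Choose h, H and K as in Theorem 2, and put Δ = d+3. There are arbitrarily large templates T′ without tree variables that have at least KΔL′ bit variables, and whose pages are pages of some T ∈ 𝒯 with |T| ≤ |T′|. Indeed, either 𝒯 contains such templates, or we obtain them by substituting large trees of fresh bit variables for the tree variables of one template. Put n = 2^{L′}.

Order the bit variables by their leftmost occurrences. Give each vertex of H its own group of ΔL′ consecutive variables. Let t_z store in each group the values, in the solution for z, of the edges at that vertex.

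A program carries each group from its leftmost occurrences to their lowest common ancestor. There it computes the message and passes it to the root, which applies the output function. The leaves below a node form an interval, so an edge carries bits of at most two groups. Range n^{2Δ+1} = n^{2d+7} thus suffices, and the output on t_z is Φ_h(z). The distinguisher of Theorem 2 now applies, with no annotation queries to answer. ∎

## 6 Applications

### 6.1 Web Information Extraction

Unranked templates become binary ones through the Currying encoding used in [10]. The following cases show where the boundary lies.

**No repeated data.** If every variable occurs once, the width is at most 3. At each node we first join the two subtrees and then add the node.

**Few repeated bits.** If only r bit variables are repeated, the same decomposition has width at most 3+r/L. So O(log N) bits may be displayed anywhere and arbitrarily often. The graph obtained by identifying their occurrences can have unbounded treewidth.

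**Repeated fields.** If all variables are tree variables, the width is the carving width [25] of the graph obtained by identifying the occurrences of each variable. A class of graphs has bounded carving width exactly when it has bounded degree and bounded treewidth [8]. Learning is then possible exactly when each field is displayed a bounded number of times and these graphs have bounded treewidth.

**Transposed tables.** Let a template display an r×r table of bit variables once by rows and once by columns. Take the displayed rows as regions. If a cut separates two rows, then each displayed column contains a crossing edge or a crossing variable. So the cut has cost at least r/L, and the width is Ω(r/log r) by Proposition 1. Wrappers for such pages cannot be learned in polynomial time under our assumption, although every datum appears only twice.

### 6.2 Oblivious Branching Programs

A *schedule* is a word x₁…x_ℓ of Boolean variables, with repetitions allowed. An oblivious branching program with this schedule reads x_j at step j and updates its state by a table that depends on j. We associate with the schedule the template f(…f(f(0,x₁),x₂)…,x_ℓ).

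**Corollary 1.** *Assume local generators. Oblivious branching programs with a known schedule from a class 𝒮 are learnable in polynomial time from membership and equivalence queries if and only if the templates of 𝒮 have bounded width.*

*Proof.* Programs on these templates and branching programs with these schedules translate into each other with polynomial overhead. By Proposition 3, a membership query to a program and an annotation query to its NSTT give the same information. Theorem 1 therefore gives the upper bound. The hard targets in Theorem 2 are built from programs, which gives the lower bound. ∎

## 7 Conclusion

Under a standard cryptographic assumption, we have determined all classes of templates on which deterministic NSTTs can be learned efficiently from genuine pages. Random annotated examples suffice only when there are polynomially many pages. Annotation queries extend this exactly to the classes of bounded width. The lower bounds concern random examples and queries. They do not contradict identification from characteristic samples, which are chosen with knowledge of the target.

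Several questions remain open. For width k, we have placed the exponent of the running time only between Ω(log k) and O(k). Our learner must know the template, and it returns multiplicity automata rather than an NSTT. Finally, a template here is a single term. It would be useful to extend the classification to recursive page generators, in which each record of an unbounded list repeats its own fields.
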